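# Minimax Bidding in Contextual First-Price Auctions with Censored Feedback and Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder in a repeated first-price auction often sees only the winning bid, so it observes the competition only when it loses. We study this problem when the highest competing bid is an unknown function of a context plus noise from an unknown distribution. We make no assumption on that distribution, and contexts and values may be adversarial. We give an algorithm with regret $\widetilde O(\varepsilon T+\sqrt{T\log N_\varepsilon})$, where $N_\varepsilon$ is the covering number of the function class. Matching lower bounds show that the minimax regret is $\widetilde\Theta(\sqrt{dT})$ for $d$-dimensional linear models and $\widetilde\Theta(T^{(\beta+d)/(2\beta+d)})$ for $\beta$-Hölder models. The lower bounds hold even with full feedback and a known noise distribution. We also extend the upper bound to budget constraints, and show that sublinear regret is possible exactly when the class has finite sequential fat-shattering dimension at every scale.

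## I. INTRODUCTION

First-price auctions allocate much of online display advertising. To bid well, an advertiser needs the distribution of the highest competing bid, which varies with the features of the impression. Learning it is difficult when only the winning bid is announced, because the winner then sees only its own bid. Without contexts, $\widetilde O(\sqrt T)$ regret is attainable under this *censored* feedback for every distribution of competing bids [1]. If only wins and losses are announced, the rate is $T^{2/3}$ [2].

The standard contextual model takes the highest competing bid to be a linear function of the context plus i.i.d. noise [3]. The guarantees in [3] assume log-concavity. They also need either full feedback or a noise distribution known up to a parametric family. The closest work to ours is [4], which extends the budgeted setting of [5] to a linear contextual model. It obtains $\widetilde O(\sqrt T)$ regret under censored feedback by estimating the linear coefficient and the noise distribution. In the related problem of contextual pricing with binary feedback, non-Lipschitz noise was recently handled at the rate $T^{2/3}$ [6]. To our knowledge, it has remained open whether the distribution-free guarantee of [1] survives the addition of contexts, and what the minimax regret then is.

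There are three obstacles. First, the regression function need not be identifiable from censored data, so an algorithm cannot rely on estimating it. Second, when the noise has atoms, an arbitrarily small regression error can change the winning probability by a constant. Third, one could run a separate learner for each candidate regression function, but general methods for combining bandit learners pay polynomially in their number [7]. That number is exponential in the dimension.

In this paper, we remove all three obstacles and determine the minimax regret up to logarithmic factors. Each candidate predictor pools its own censored residuals and recommends an optimistic bid against them, so no regression step is needed. A small random markup and a multiscale estimator limit the cost of a prediction error $\varepsilon$ to $O(\varepsilon\log(2/\varepsilon))$ for every noise distribution. Finally, a candidate learns from every round in which the bid is at most its own recommendation. This lets us combine $M$ candidates at a cost of $\sqrt{\log M}$.

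Several ingredients are known. Optimizing against a point prediction plus pooled residuals is the residuals-based approximation of [8], used for sequential decisions in [9]. Estimating different parts of a censored distribution from different rounds is the interval splitting of [1]. Our aggregation rule uses exponential weights with a bonus [10], implicit exploration [11], and the variance bound for one-sided feedback from [12]. Cancelling the error of a base learner against a negative regret term is an idea of [7].

Section II gives the model. Section III develops the algorithm, proves its regret bound, and adds budgets. Section IV proves the lower bounds and characterizes the learnable classes.

## II. PRELIMINARIES

### A. Contextual First-Price Auctions

There are $T\ge3$ rounds. In round $t$, nature reveals a context $x_t\in\mathcal X$ and a value $v_t\in[0,1]$, which may depend on the past. The bidder submits $b_t\ge0$, and nature draws the highest competing bid $m_t\in\mathbb R$. A negative $m_t$ means that every bid wins. The bidder earns $(v_t-b_t)\mathbf 1\{m_t\le b_t\}$ and observes only $\max\{b_t,m_t\}$.

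Let $\mathcal H_t$ be the $\sigma$-field of everything determined up to and including $(x_t,v_t)$. Given $\mathcal H_t$, the random draws of nature and of the bidder in round $t$ are independent. Define
$$r_t(b)=(v_t-b)\,\mathbb P(m_t\le b\mid\mathcal H_t),\qquad r_t^\star=\sup_{b\ge0}r_t(b),$$
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(r_t^\star-r_t(b_t)\big).$$
The benchmark thus knows the distribution of $m_t$ in every round.

In the *additive model* with a known class $\mathcal F\subseteq[-1,1]^{\mathcal X}$,
$$m_t=f^\star(x_t)+z_t .$$
Here $f^\star\in\mathcal F$ is unknown, and given $\mathcal H_t$ the noise $z_t$ has a fixed unknown law $\nu$. We write $\mathrm{Reg}_T^\star(\mathcal F)$ for the minimax regret over all $f^\star\in\mathcal F$, all laws $\nu$ on $\mathbb R$, and all ways of choosing contexts and values.

### B. Predictors and Residuals

A *predictor* $f$ maps $(x_1,\dots,x_t)$ to a number $f_t\in[-1,1]$, for each $t$. The algorithm receives a set $\mathcal P$ of $M$ predictors and an accuracy $\varepsilon\in[1/T,1]$.

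**Assumption 1.** There are a fixed law $\nu$ and $\mathcal H_t$-measurable variables $f_t^\circ$ such that:

1. almost surely, some $f\in\mathcal P$ has $f_t=f_t^\circ$ for all $t$;
2. $m_t=f_t^\circ+z_t+\delta_t$, where $z_t$ has law $\nu$ given $\mathcal H_t$, and $|\delta_t|\le\varepsilon$.

In the additive model, Assumption 1 holds whenever $\mathcal P$ is an $\varepsilon$-cover of $\mathcal F$ in the supremum norm. It also allows misspecification, since the errors $\delta_t$ may be adversarial.

## III. BIDDING FROM CENSORED RESIDUALS

The algorithm has three parts: a random markup, a recommendation from each predictor, and a rule for choosing among the recommendations. Its parameters are
$$h=32\varepsilon,\qquad s=h\ln(1+1/\varepsilon),\qquad K=\lceil\log_2(1/h)\rceil,\qquad h_k=2^kh,$$
$$\ell=5\ln T,\qquad \eta=\sqrt{\frac{\ln M+\ln^4T}{T\ln T}} .$$
If $s>1$ or $\eta>1/2$, the bound of Theorem 1 below is at least a constant times $T$, and the algorithm always bids $0$. We therefore assume $s\le1$ and $\eta\le1/2$. Then $h<1/2$ and $1\le K\le\log_2(1/\varepsilon)$.

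### A. Random Markup

The algorithm selects a *nominal bid* $a_t\in[0,v_t]$ and submits $b_t=a_t+U_t$. The markup $U_t$ is drawn independently from the density
$$g(u)=\frac\varepsilon h\,e^{u/h}\,\mathbf 1\{0\le u\le s\}.$$
Put $\tilde m_t=m_t-U_t$. Subtracting $U_t$ from the feedback gives
$$o_t=\max\{a_t,\tilde m_t\}.$$
The nominal bids therefore face a censored auction with competing bid $\tilde m_t$. Its expected payoff is $\tilde r_t(a)=(v_t-a)\mathbb P(\tilde m_t\le a\mid\mathcal H_t)$. Since $U_t\le s$,
$$\mathbb E\,r_t(b_t)\ge\mathbb E\,\tilde r_t(a_t)-s.\tag{1}$$

Let $w_t=z_t-U_t$, with law $\mu$ and continuous distribution function $\Phi$. The residual of $f^\circ$ in the nominal auction is
$$e_t=\tilde m_t-f^\circ_t=w_t+\delta_t .$$
The markup ensures that the mass near any point is controlled by the mass just above it.

**Lemma 1.** For every $y\in\mathbb R$,
$$\mu[y-\varepsilon,y+\varepsilon]\le\tfrac3{16}\big(\mu(y,y+2h]+\varepsilon\big).$$

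*Proof.* For $0\le c\le h\ln3$ and every $u$,
$$g(u)\le3g(u-c)+3\varepsilon/h.$$
Indeed, the first term suffices when $c\le u\le s$, the second suffices when $u<c$, and $g(u)=0$ when $u>s$.

The density of $\mu$ is $\mu'(y)=\mathbb E_{z\sim\nu}\,g(z-y)$. Take $y_1\in[y-\varepsilon,y+\varepsilon]$ and $y_2\in(y+\varepsilon,y+\varepsilon+h]$. Then $0\le y_2-y_1\le17h/16\le h\ln3$, so $\mu'(y_1)\le3\mu'(y_2)+3\varepsilon/h$. Averaging over $y_2$ gives
$$\mu'(y_1)\le\frac3h\big(\mu(y,y+2h]+\varepsilon\big).$$
Integrate over $y_1$ and use $6\varepsilon/h=3/16$. ∎

### B. Recommendations from Censored Residuals

We split the event of losing according to the distance between the competing bid and ours. Define
$$\chi_0(u)=\mathbf 1\{u>0\},\qquad \chi_k(u)=\min\{1,(u/h_k-1)_+\}\quad(1\le k\le K),\qquad \chi_{K+1}=0,$$
and let $\psi_k=\chi_k-\chi_{k+1}$ for $0\le k\le K$. Set $l_0=0$ and $l_k=h_k$ for $k\ge1$. These functions have the following properties.

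- Each $\psi_k$ takes values in $[0,1]$, and $\sum_k\psi_k=\chi_0$.
- Each $\psi_k$ vanishes on $(-\infty,l_k]$. On $[4h_k,\infty)$ it equals $0$ if $k<K$ and $1$ if $k=K$.
- For $k\ge1$, $\psi_k$ is $(1/h_k)$-Lipschitz.

Fix a predictor $f$ and a point $y$ of the grid $\mathcal Y=h\mathbb Z\cap[-1,2]$. At scale $k$, we use the past rounds in which the nominal bid was low enough to expose that scale:
$$I_{t,k}(y)=\{i<t:\ a_i-f_i\le y+l_k\},\qquad n_{t,k}(y)=|I_{t,k}(y)|,$$
$$S_{t,k}(y)=\sum_{i\in I_{t,k}(y)}\psi_k(o_i-f_i-y).$$
The optimistic winning probability is
$$\hat\Phi^f_t(y)=1-\sum_{k=0}^K\hat p_{t,k}(y),\qquad \hat p_{t,k}(y)=\frac{\big(\sqrt{S_{t,k}(y)}-\sqrt\ell\,\big)_+^2}{n_{t,k}(y)},\tag{2}$$
where $\hat p_{t,k}(y)=0$ if $n_{t,k}(y)=0$.

Call $y\in\mathcal Y$ *admissible* if $0\le f_t+y\le v_t$. The predictor recommends
$$a_t^f=f_t+y_t^f,\qquad y_t^f\in\arg\max_{y\text{ admissible}}\,(v_t-f_t-y)\,\hat\Phi_t^f(y),\tag{3}$$
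with ties broken toward the smallest $y$. If no point is admissible, it recommends $a_t^f=0$.

For the rest of this subsection, all quantities refer to the sequence $f^\circ$. We write $\hat\Phi_t$, $y_t$ and $a_t^\circ$ for its estimate, grid point and recommendation. They are $\mathcal H_t$-measurable, because they depend on the predictor only through $f^\circ_1,\dots,f^\circ_t$.

For the analysis, let $\kappa_k(y)=\mu(y-h_k,y+5h_k]$ for $k<K$, and let $\kappa_K(y)=1$. Define a bias and a width by
$$B(y)=\mu[y-\varepsilon,y+\varepsilon]+\sum_{k=0}^K\frac{\varepsilon}{h_k}\,\mu(y,y+5h_k],$$
$$W_t(y)=10\sum_{k=0}^K\sqrt{\frac{\ell\,\kappa_k(y)}{n_{t,k}(y)+1}} .$$

**Lemma 2.** With probability at least $1-1/T$, for all $t\le T$ and $y\in\mathcal Y$,
$$\Phi(y)-B(y)\le\hat\Phi_t(y)\le\Phi(y)+B(y)+W_t(y).$$

*Proof.* Fix $k$ and $y$. Let
$$X_i=\psi_k(e_i-y),\qquad \bar X_i=\mathbb E[X_i\mid\mathcal H_i,a_i],\qquad p_k=\mathbb E_{w\sim\mu}\,\psi_k(w-y).$$
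We have $o_i-f^\circ_i=\max\{a_i-f^\circ_i,e_i\}$, and $\psi_k$ vanishes up to $l_k$. Hence the observed summand $\psi_k(o_i-f^\circ_i-y)$ equals $X_i$ for every $i\in I_{t,k}(y)$.

*Bias.* For $|\delta|\le\varepsilon$, the listed properties give
$$|\psi_k(u+\delta)-\psi_k(u)|\le\frac{\varepsilon}{h_k}\mathbf 1\{0<u\le5h_k\}+\mathbf 1\{k=0,\ |u|\le\varepsilon\}.$$
For $k=0$, this follows by treating $\chi_0$ and $\chi_1$ separately. Given $(\mathcal H_i,a_i)$, the variable $w_i$ has law $\mu$. Taking expectations at $u=w_i-y$ shows that $|\bar X_i-p_k|\le B_k$, for constants $B_k\ge0$ with $\sum_kB_k=B(y)$. The support of $\psi_k$ also gives $\bar X_i\le\kappa_k(y)$ and $p_k\le\kappa_k(y)$.

*Concentration.* Write $S=S_{t,k}(y)$, $n=n_{t,k}(y)$ and $P=\sum_{i\in I_{t,k}(y)}\bar X_i$. Whether round $i$ is selected is determined by $(\mathcal H_i,a_i)$. For $0<\lambda\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
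$$\mathbb E\big[e^{\pm\lambda(X_i-\bar X_i)}\mid\mathcal H_i,a_i\big]\le e^{\lambda^2\bar X_i}.$$
By Ville's inequality, with probability at least $1-2e^{-\ell}$,
$$|S-P|\le\lambda P+\ell/\lambda\quad\text{for all }t.$$
Take a union bound over $k$, $y$ and $1/\lambda\in\{1,\dots,T\}$. Each has at most $T$ choices, so the failure probability is at most $2T^{-2}\le1/T$.

Choosing $1/\lambda=\max\{1,\lceil\sqrt{P/\ell}\,\rceil\}$ gives $|S-P|\le2\sqrt{\ell P}+\ell$, and therefore
$$\sqrt P-(2+\sqrt2)\sqrt\ell\le\sqrt S-\sqrt\ell\le\sqrt P .$$
For $n\ge1$, it follows that $(P-7\sqrt{\ell P})/n\le\hat p_{t,k}(y)\le P/n$. Combining this with the bias bound gives
$$p_k-B_k-10\sqrt{\frac{\ell\,\kappa_k(y)}{n+1}}\le\hat p_{t,k}(y)\le p_k+B_k .$$
This also holds for $n=0$, since then $\hat p_{t,k}(y)=0$ and $p_k\le\sqrt{\kappa_k(y)}$. Sum over $k$ and use $\sum_kp_k=1-\Phi(y)$. ∎

The bias $B(y)$ can be of constant order however small $\varepsilon$ is. This happens only when much of the mass lies near or just above $y$, in which case a slightly higher bid wins much more often. We use this to absorb the bias into the suboptimality of $y$.

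Set $D_t=\min\{1,2W_t(y_t)\}$, with $D_t=0$ if no point is admissible.

**Proposition 1 (Error of a recommendation).** On the event of Lemma 2, for every $t$,
$$r_t^\star-\tilde r_t(a_t^\circ)\le D_t+168K\varepsilon .$$

*Proof.* Fix $t$ and define
$$u=v_t-f_t^\circ,\qquad \rho^\star=\max_{y\ge-f_t^\circ}(u-y)\Phi(y),\qquad G(y)=\rho^\star-(u-y)\Phi(y).$$
Since $w_t\le z_t$, we have $\mathbb P(m_t\le b\mid\mathcal H_t)\le\Phi(b-f_t^\circ+\varepsilon)$. Thus $r_t^\star\le\rho^\star+\varepsilon$.

If $\rho^\star\le h$, the claim follows from $\tilde r_t(a_t^\circ)\ge0$. Otherwise, rounding a maximizer up to the grid gives an admissible point $y^+$ with $G(y^+)\le h$.

Let $y$ be admissible, so that $0\le u-y\le1$. For $c\ge0$, the inequality $(u-y-c)\Phi(y+c)\le\rho^\star$ implies
$$(u-y)\,\mu(y,y+c]\le G(y)+c .$$
Apply this to each term of $B(y)$, using Lemma 1 for the first term. Since $\sum_k\varepsilon/h_k\le1/16$, we obtain
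$$(u-y)B(y)\le\tfrac14G(y)+\varepsilon',\qquad \varepsilon'=(5K+18)\varepsilon .\tag{4}$$
By Lemma 2, (3) and (4),
$$\rho^\star-\tfrac54h-\varepsilon'\le(u-y^+)\hat\Phi_t(y^+)\le(u-y_t)\hat\Phi_t(y_t)\le\rho^\star-\tfrac34G(y_t)+\varepsilon'+W_t(y_t).$$
Hence $G(y_t)\le\frac43\big(W_t(y_t)+40\varepsilon+2\varepsilon'\big)$.

The recommendation wins with probability at least $\Phi(y_t-\varepsilon)\ge\Phi(y_t)-B(y_t)$. Using (4) again,
$$\tilde r_t(a_t^\circ)\ge\rho^\star-\tfrac54G(y_t)-\varepsilon' .$$
Together these give
$$r_t^\star-\tilde r_t(a_t^\circ)\le\tfrac53W_t(y_t)+(22K+146)\varepsilon.$$
The claim follows because $K\ge1$ and the left side is at most $1$. ∎

The next bound counts only the rounds in which the nominal bid is at most the recommendation. It holds however the nominal bids are chosen.

**Proposition 2 (Total squared width).** On every sample path,
$$\sum_{t=1}^T\mathbf 1\{a_t\le a_t^\circ\}\,D_t^2\le L:=2800\,\ell\,(K+1)^2(1+\ln T).$$

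*Proof.* Let $\mathcal T$ be the set of rounds that have an admissible point and satisfy $a_t\le a_t^\circ$. By Cauchy–Schwarz,
$$D_t^2\le400\,\ell\,(K+1)\sum_{k=0}^K\frac{\kappa_k(y_t)}{n_{t,k}(y_t)+1}.$$
Fix $k$, and group the rounds of $\mathcal T$ by the cell $[jh_k,(j+1)h_k)$ that contains $y_t$.

If $i<t$ are in the same group, then $a_i-f_i^\circ\le y_i\le y_t+l_k$. For $k=0$, this holds because a cell contains at most one grid point. Thus $i\in I_{t,k}(y_t)$. The sum of $1/(n_{t,k}(y_t)+1)$ over one group is therefore at most $1+\ln T$.

For $k<K$, the value of $\kappa_k$ on cell $j$ is at most $\mu((j-1)h_k,(j+6)h_k]$, and these numbers sum over $j$ to $7$. For $k=K$, at most four cells meet $[-1,2]$, because $h_K\ge1$. In both cases,
$$\sum_{t\in\mathcal T}\frac{\kappa_k(y_t)}{n_{t,k}(y_t)+1}\le7(1+\ln T).$$
Summing over $k$ completes the proof. ∎

### C. Aggregation and Regret Guarantees

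A predictor whose recommendation is usually below the nominal bid receives little useful data and may perform poorly for that reason. The term $-2\eta$ in the loss below compensates for this.

> **Algorithm 1: Bidding from censored residuals.**
>
> For $t=1,\dots,T$:
>
> 1. Observe $(x_t,v_t)$ and compute $a_t^f$ by (2) and (3) for every $f\in\mathcal P$.
> 2. Set $\pi_t(f)\propto\exp\big(-\eta\sum_{i<t}Z_i(f)\big)$ and $q_t(a)=\sum_f\pi_t(f)\mathbf 1\{a_t^f\le a\}$.
> 3. Draw $f\sim\pi_t$ and, independently, $U_t\sim g$. Set $a_t=a_t^f$ and bid $b_t=a_t+U_t$.
> 4. Compute $o_t=\max\{b_t,m_t\}-U_t$. For every $f\in\mathcal P$, set
> $$Z_t(f)=\frac{\mathbf 1\{a_t\le a_t^f\}\big(1-(v_t-a_t^f)\mathbf 1\{o_t\le a_t^f\}\big)-2\eta}{q_t(a_t^f)+\eta}.$$

**Theorem 1 (Regret bound).** There is an absolute constant $C$ such that, under Assumption 1, Algorithm 1 satisfies
$$\mathrm{Reg}_T\le R_T:=C\Big(\sqrt{T\ln M\ln T}+\sqrt T\,\ln^{5/2}T+\varepsilon T\ln(2/\varepsilon)\Big).$$

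*Proof.* Order the predictors by increasing recommendation. Then $q_t(a_t^f)$ is at least the total weight of $f$ and its predecessors. Since $\eta\ge T^{-1/2}$,
$$\sum_f\frac{\pi_t(f)}{q_t(a_t^f)+\eta}\le\int_0^1\frac{dx}{x+\eta}\le\ln T.\tag{5}$$

Write $q=q_t(a_t^f)$, which is the conditional probability of $\{a_t\le a_t^f\}$. On that event, $o_t\le a_t^f$ is equivalent to $\tilde m_t\le a_t^f$. Since $a_t$ and $\tilde m_t$ are independent given $\mathcal H_t$,
$$\mathbb E[Z_t(f)\mid\mathcal H_t]=\frac{q\,(1-\tilde r_t(a_t^f))-2\eta}{q+\eta}.$$
Consequently,
$$-\frac{3\eta}{q+\eta}\le\mathbb E[Z_t(f)\mid\mathcal H_t]-\big(1-\tilde r_t(a_t^f)\big)\le-\frac{2\eta}{q+\eta},\tag{6}$$
$$\mathbb E[Z_t(f)^2\mid\mathcal H_t]\le\frac{q+4\eta^2}{(q+\eta)^2}\le\frac2{q+\eta}.\tag{7}$$

We have $\eta Z_t(f)\ge-1$, and $e^{-x}\le1-x+x^2$ for $x\ge-1$. The usual exponential weights argument therefore gives, on every path and for every $f$,
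$$\sum_t\langle\pi_t,Z_t\rangle-\sum_tZ_t(f)\le\frac{\ln M}\eta+\eta\sum_t\langle\pi_t,Z_t^2\rangle .$$
Apply this to a predictor that agrees with $f^\circ$. Its identity may be random. However, its loss in round $t$ depends on it only through the $\mathcal H_t$-measurable number $a_t^\circ$, so (6) still applies. With $q_t^\circ=q_t(a_t^\circ)$, equations (5)–(7) yield
$$\mathbb E\sum_t\big(\tilde r_t(a_t^\circ)-\tilde r_t(a_t)\big)\le\frac{\ln M}\eta+5\eta T\ln T-\mathbb E\sum_t\frac{2\eta}{q_t^\circ+\eta}.\tag{8}$$

Next, the arithmetic–geometric mean inequality and $D_t\le1$ give
$$D_t\le\frac{\eta}{q_t^\circ+\eta}+\frac{(q_t^\circ+\eta)D_t^2}{4\eta}\le\frac{\eta}{q_t^\circ+\eta}+\frac{q_t^\circ D_t^2}{4\eta}+\frac{D_t}4 .$$
Since $D_t$ is $\mathcal H_t$-measurable, Proposition 2 implies $\mathbb E\sum_tq_t^\circ D_t^2\le L$. Hence
$$\mathbb E\sum_tD_t\le\mathbb E\sum_t\frac{2\eta}{q_t^\circ+\eta}+\frac L{3\eta}.\tag{9}$$

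Combine (1), Proposition 1, (8) and (9). The sums involving $q_t^\circ$ cancel, and the failure event of Lemma 2 contributes at most $1$. We obtain
$$\mathrm{Reg}_T\le\frac{\ln M+L}\eta+5\eta T\ln T+(168K\varepsilon+s)T+1 .$$
Since $L=O(\ln^4T)$, the choice of $\eta$ gives the claim. ∎

We apply the theorem to two classes. The *linear class* consists of the maps $x\mapsto\langle\theta,x\rangle$, with $\theta$ and $x$ in the Euclidean unit ball of $\mathbb R^d$. The *Hölder class* is the unit ball of $\beta$-Hölder functions on $[0,1]^d$.

**Corollary 1 (Linear and Hölder classes).** For the linear class,
$$\mathrm{Reg}^\star_T=O\big(\sqrt{dT}\,\ln T+\sqrt T\ln^{5/2}T\big).$$
For the Hölder class,
$$\mathrm{Reg}^\star_T=O_{\beta,d}\big(T^{(\beta+d)/(2\beta+d)}\ln T\big).$$

*Proof.* The linear class has a $(1/T)$-cover of size at most $(3T)^d$. The Hölder class has an $\varepsilon$-cover with $\ln M=O_{\beta,d}(\varepsilon^{-d/\beta})$ [13], and we take $\varepsilon=T^{-\beta/(2\beta+d)}$. ∎

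### D. Budget Constraints

Suppose now that total payments may not exceed $\gamma T$, where $\gamma\in(0,1]$. Theorem 1 allows adaptive values, so it can be combined with the standard dual method [14].

Start with $\lambda_1=0$. While the remaining budget is at least $2$, run Algorithm 1 with the value $v_t/(1+\lambda_t)$. After paying $c_t=b_t\mathbf 1\{m_t\le b_t\}\in[0,2]$, let $\lambda_{t+1}$ be the projection of
$$\lambda_t-\frac{\gamma-c_t}{2\gamma\sqrt T}$$
onto $[0,1/\gamma]$. Once the remaining budget is below $2$, bid $0$. This policy never exceeds the budget.

**Theorem 2 (Budgeted regret).** Suppose that Assumption 1 holds and that each triple $(x_t,v_t,m_t)$ is drawn from a fixed law, independently of the past. Let $\mathrm{OPT}$ be the best expected payoff of a budget-feasible policy that knows this law. The policy above earns in expectation at least
$$\mathrm{OPT}-\frac{2R_T+2\sqrt T+2}\gamma .$$

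*Proof.* For $\lambda\ge0$, define
$$J(\lambda)=\lambda\gamma+\mathbb E\sup_{b\ge0}\big(v_1-(1+\lambda)b\big)\,\mathbb P(m_1\le b\mid x_1,v_1).$$
Adding $\lambda$ times the unspent budget to the payoff of any feasible policy shows that $\mathrm{OPT}\le TJ(\lambda)$.

Let $\tau$ be the last round in which Algorithm 1 is run, and let $Y_t$ be the realized payoff. Let $\Delta_t\ge0$ be the regret in round $t$ for the value $v_t/(1+\lambda_t)$. We may imagine Algorithm 1 continuing after round $\tau$, so Theorem 1 gives $\mathbb E\sum_{t\le\tau}\Delta_t\le R_T$.

Both $\lambda_t$ and the event $\{t\le\tau\}$ are determined before round $t$. Therefore
$$\mathbb E\sum_{t\le\tau}\big(Y_t+\lambda_t(\gamma-c_t)\big)=\mathbb E\sum_{t\le\tau}\big(J(\lambda_t)-(1+\lambda_t)\Delta_t\big)\ge\frac{\mathbb E\tau}T\,\mathrm{OPT}-\frac{2R_T}\gamma .$$
The regret bound of projected gradient descent gives, for every $\lambda\in[0,1/\gamma]$,
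$$\sum_{t\le\tau}(\lambda_t-\lambda)(\gamma-c_t)\le2\sqrt T/\gamma .$$
If $\tau=T$, take $\lambda=0$. Otherwise, take $\lambda=1/\gamma$ and use $\sum_{t\le\tau}c_t>\gamma T-2$. In both cases,
$$\sum_{t\le\tau}\lambda_t(\gamma-c_t)\le-(T-\tau)+(2\sqrt T+2)/\gamma .$$
The claim follows because $\mathrm{OPT}\le T$ and payoffs after round $\tau$ are nonnegative. ∎

## IV. LOWER BOUNDS AND LEARNABILITY

### A. Minimax Rates

**Theorem 3 (Lower bound).** Let $0<\Delta\le\frac1{20}\min\{1,\sqrt{n/T}\}$. Suppose that $\mathcal F$ realizes every vector in $\{-\Delta,\Delta\}^n$ on some $n$ contexts. Then
$$\mathrm{Reg}_T^\star(\mathcal F)\ge T\Delta/64.$$
This holds even if contexts are i.i.d., $\nu$ is known, and $m_t$ is always revealed.

*Proof.* Draw contexts uniformly from the $n$ points, set $v_t=1$, and choose the $n$ signs of $f^\star$ independently and uniformly. Let the noise have distribution function
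$$F(y)=\begin{cases}e^y/4,&y\le0,\\ 1/(4(1-y)),&0\le y\le1/2,\\ 1-e^{1-2y}/2,&y\ge1/2.\end{cases}$$
Its log-density is $4$-Lipschitz. Moreover, $(1-y)F(y)\le1/4$ everywhere, with equality on $[0,1/2]$.

At a context with sign $\sigma$, the bid $b=y+\sigma\Delta$ earns $(1-y)F(y)-\sigma\Delta F(y)$ in expectation.

- If $\sigma=+1$, then $y=0$ earns $1/4-\Delta/4$. A bid $b\ge1/4$ has $y\ge1/5$ and earns at most $1/4-5\Delta/16$.
- If $\sigma=-1$, then $y=1/2$ earns $1/4+\Delta/2$. A bid $b<1/4$ has $y\le3/10$ and earns at most $1/4+5\Delta/14$.

Thus a bid on the wrong side of $1/4$ has regret at least $\Delta/16$.

Flipping one sign changes the log-density of $m_t$ at that context by at most $8\Delta$. The Kullback–Leibler divergence per visit is therefore at most $8\Delta(e^{8\Delta}-1)\le128\Delta^2$. By the chain rule and Pinsker's inequality, the two laws of the past observations are within total variation $8\Delta\sqrt{T/n}\le1/2$. In each round, the bid is therefore on the wrong side with probability at least $1/4$. ∎

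**Corollary 2 (Minimax regret).** For the linear class with $T\ge d^2$, we have $\mathrm{Reg}_T^\star=\widetilde\Theta(\sqrt{dT})$. For the Hölder class, we have $\mathrm{Reg}_T^\star=\widetilde\Theta_{\beta,d}(T^{(\beta+d)/(2\beta+d)})$.

*Proof.* Corollary 1 gives the upper bounds. For the linear class, apply Theorem 3 to the standard basis with $\Delta=\frac1{20}\sqrt{d/T}$. The required parameters have norm $\Delta\sqrt d\le1$. For the Hölder class, use $n\asymp T^{d/(2\beta+d)}$ disjoint smooth bumps of width of order $n^{-1/d}$ and height $\Delta=cn^{-\beta/d}$, with $c=c(\beta,d)$ small enough. ∎

### B. Characterization of Learnable Classes

Consider a complete binary tree whose nodes carry pairs $(x,u)\in\mathcal X\times\mathbb R$. The class $\mathcal F$ *shatters it with margin* $\alpha$ if, for each path, some $f\in\mathcal F$ satisfies $f(x)\ge u+\alpha$ at every right turn and $f(x)\le u-\alpha$ at every left turn. The sequential fat-shattering dimension $\mathrm{sfat}_\alpha(\mathcal F)$ is the supremum of the depths of such trees [15].

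The next proof adapts the expert construction of [15], [16]. As in [17], it uses noise to hide the low-order digits of function values.

**Theorem 4 (Learnability).** Let $\mathcal F\subseteq[0,1]^{\mathcal X}$ be nonempty. Then $\mathrm{Reg}_T^\star(\mathcal F)=o(T)$ if and only if $\mathrm{sfat}_\alpha(\mathcal F)<\infty$ for every $\alpha>0$. The same criterion holds under full feedback.

*Proof.* Fix $0<\xi\le\alpha\le1/2$. Round each function in $\mathcal F$ down to multiples of $\xi$. This gives a class $\bar{\mathcal F}$ with $N\le1/\xi+1$ possible labels.

For $V\subseteq\bar{\mathcal F}$, an *exact tree* is a complete binary tree with a context at each node and a label on each edge. The two labels below a node must differ by more than $\alpha$, and the labels along each path must be realized by a member of $V$. Let $\dim V$ be the supremum of the depths of exact trees, with $\dim\emptyset=-1$.

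*Constructing predictors.* Suppose that $d_0=\dim\bar{\mathcal F}<\infty$, and write $V_{x,u}=\{f\in V:f(x)=u\}$. Index predictors by lists of at most $d_0$ distinct rounds, each with a label. There are at most $(TN+1)^{d_0}$ lists. A predictor starts from $V=\bar{\mathcal F}$ and proceeds as follows.

- In a listed round with label $u$, it outputs $u$ and replaces $V$ by $V_{x_t,u}$.
- In any other round, it outputs the smallest label $u$ with $\dim V_{x_t,u}=\dim V$, or $0$ if there is none.

Let $\bar f$ be the rounding of $f^\star$. List round $t$, with label $\bar f(x_t)$, exactly when $\dim V_{x_t,\bar f(x_t)}<\dim V$. Since $\bar f$ always remains in $V$, at most $d_0$ rounds are listed. In an unlisted round, both the output and $\bar f(x_t)$ preserve the dimension. They therefore differ by at most $\alpha$, since otherwise $V$ would have a deeper exact tree.

The resulting output is determined by $f^\star$ and $x_1,\dots,x_t$, and it is within $2\alpha$ of $f^\star(x_t)$. Thus Assumption 1 holds with $\varepsilon=2\alpha$.

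*Sufficiency.* Take $\xi=\alpha/2$. Every exact tree yields a tree that $\mathcal F$ shatters with margin $\alpha/4$, so $d_0<\infty$. Theorem 1 gives
$$\limsup_{T\to\infty}\mathrm{Reg}_T^\star(\mathcal F)/T\le2C\alpha\ln(1/\alpha).$$
Let $\alpha\to0$.

*Necessity.* Suppose that $\mathrm{sfat}_{3\alpha}(\mathcal F)=\infty$. No predictor can be $2\alpha$-accurate on two different paths of a tree shattered with margin $3\alpha$. If $d_0$ were finite, the construction above would give $2^n\le(nN+1)^{d_0}$ for every $n$, which is false. Hence $\dim\bar{\mathcal F}=\infty$ for every $\xi\le\alpha$.

Take $\xi=\alpha/(32T)$ and an exact tree of depth $T$. Nature follows a uniformly random path and chooses an $f^\star$ whose rounding realizes that path. The noise is uniform on $[-\alpha/2,-3\alpha/8]$. At a node with labels $u<u'$, nature sets $v_t=u'$.

- If the path takes the label $u'$, the bid $u'-\alpha/4$ earns $\alpha/4$, while every bid below $u'-\alpha/2$ loses.
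- If it takes the label $u$, the bid $u$ earns more than $\alpha$, while every bid of at least $u'-\alpha/2$ earns at most $\alpha/2$.

A bid on the wrong side of $u'-\alpha/2$ therefore has regret at least $\alpha/4$.

If each $m_t$ were exactly the label plus noise, the next turn would be independent of the bidder's observations, even under full feedback. The bid would then be on the wrong side with probability $1/2$. Replacing the labels by $f^\star(x_t)$ changes the law of the whole interaction by at most $8T\xi/\alpha=1/4$ in total variation. Hence $\mathrm{Reg}_T^\star(\mathcal F)\ge\alpha T/16$. ∎

## V. CONCLUSIONS

We determined, up to logarithmic factors, the minimax regret of contextual first-price bidding for linear and Hölder models when only the winning bid is observed. The upper bound holds for every noise distribution and for adversarial contexts and values, and it extends to budgets under i.i.d. arrivals. For these classes, censoring and ignorance of the noise distribution together cost only logarithmic factors. We also showed that the sequential fat-shattering dimension determines which classes admit sublinear regret.

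Our guarantees are statistical. Algorithm 1 runs in time $M\cdot\mathrm{poly}(T)$, which is exponential in $d$ for the linear class. Whether $\mathrm{poly}(d)\,\widetilde O(\sqrt T)$ regret can be achieved in polynomial time for arbitrary noise remains open, as do the exact logarithmic factors.
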